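\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dm}{D_{\max}}
\DeclareMathOperator{\artanh}{artanh}

\title{Beyond the Average Agent:\\ Sharp Convergence Bounds for Q-Learning\\ in Near Network Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $N$ agents follow the Q-Learning dynamics, with exploration rates at least $T$, in a game at distance $\delta$ from a network zero-sum game. Hussain, Belardinelli and Piliouras showed that their total divergence from the equilibrium of the zero-sum game is asymptotically at most $N\delta/T$. This leaves open how much of the error can fall on one agent, and whether learning reaches an equilibrium at all. We show that both questions are governed by one explicit number $m_*>1$, which depends only on the ratio of $T$ to the size of the zero-sum payoffs. The $m$-th power mean of the individual divergences is $O(\delta^2)$, uniformly in $N$, exactly when $m<m_*$. The largest individual divergence is $O(\delta^2N^{1/m_*})$ in time average, and also in the last iterate up to a logarithmic factor. In network games, learning converges to a unique equilibrium whenever $\delta\le cN^{-1/(2m_*)}$. Both exponents are optimal. In particular, at a constant multiple of this distance there are network games in which almost no trajectory converges.
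\end{abstract}

\section{Introduction}

Network zero-sum games (NZSGs) \cite{cai} are one of the few many-agent settings in which the outcome of learning can be predicted. Provided that every agent explores, the smooth Q-Learning dynamics converge in these games to a unique Quantal Response Equilibrium (QRE) $\p$, whatever the size of the network \cite{lps}.

Payoffs in applications are seldom exactly zero-sum, and in general games learning may cycle or become chaotic \cite{sato,sanders}. Hussain, Belardinelli and Piliouras \cite[Theorem 1]{hbp} showed that part of the prediction survives. In any $N$-agent game at distance less than $\delta$ from an NZSG, and with smallest exploration rate $T$,
\begin{equation}\label{eq:old}
\limsup_{t\to\infty}\sum_{k=1}^N D_{KL}(\p_k\|\x_k(t))\le \frac{N\delta}{T}.
\end{equation}

In a large system, \eqref{eq:old} is a guarantee for the average agent. Zero-sum interactions cancel in the sum, but they move divergence from one agent to another. As far as \eqref{eq:old} can tell, they could deliver the errors of the whole population to a single agent, who could then destabilise everyone else. We determine how far this concentration can go.

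\paragraph{Summary of Main Contributions}
Let the payoffs of the NZSG lie in $[-\lambda,\lambda]$. When $T<\lambda$, define $m_*>1$ by
\[
\max_{0\le s\le 1}\frac{s-s^{2m_*-1}}{1+s^{2m_*}}=\frac{T}{\lambda},
\]
and put $m_*=\infty$ otherwise.

Theorem \ref{thm:moments} replaces \eqref{eq:old}, under the same hypotheses, by a bound on every moment of order $m<m_*$ of the individual divergences. Its case $m=1$ already implies \eqref{eq:old}. Theorem \ref{thm:critical} reaches the critical order, and shows that for the worst agent the factor $N$ can be replaced by $N^{1/m_*}$, at the price of a logarithm in the last iterate. Theorem \ref{thm:exact} strengthens approximate convergence to exact convergence for all network games within distance $c\lambda N^{-1/(2m_*)}$. None of these bounds depends on the graph or on the numbers of actions. Finally, Theorem \ref{thm:lower} shows that the range of moments, the exponent $1/m_*$ and the order of the convergence radius are all best possible.

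For example, $T=\lambda/\sqrt8$ gives $m_*=2$. The error of one agent is then amplified by a factor $\sqrt N$ in the worst case, and convergence persists up to a distance of order exactly $N^{-1/4}$. When $T>\lambda$, the dependence on $N$ disappears.

\subsection{Related Work}

The closest work is \cite{hbp}. It measures distance between games as in \cite{candogan}, and builds on the Lyapunov argument of Leonardos, Piliouras and Spendlove \cite{lps}. We take the setting and the formula for the derivative of an agent's divergence from these papers. Obtaining a quadratic dependence on a perturbation from Pinsker's inequality is a standard step (compare \cite{cen}), and our case $m=1$ needs nothing more. The contribution of this paper lies in $m>1$, where the zero-sum terms no longer cancel.

Exact convergence outside of NZSGs is known under sufficient exploration. In \cite{hbp2} the rates must exceed $N-1$ times an influence bound of the whole game. For network games, \cite{hlbp} shows that it suffices for them to exceed half the maximum degree times $\max_{k,l}\|A^{kl}+(A^{lk})^\top\|_2$. When all edges carry the same game, the degree can be replaced by a spectral radius \cite{hlbp,leonte}. Wang \cite{wang} gives a sharp condition for logit adjustment in terms of the norm of the whole interaction matrix. These criteria use information other than $\delta$, and on sparse graphs they can be better than Theorem \ref{thm:exact}. If only $\delta$ is known, the degree criterion certifies at best a radius of order $1/N$.

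Some of our tools come from other fields. The maximum which defines $m_*$ is known in Banach space theory as $M_p$, with $p=2m_*$. It is the numerical radius of a quarter turn of the plane with the $\ell_p$ norm \cite{kmp}, and was recently proved to equal the numerical index of that space \cite{chiclana}. Bounding the growth of a linear flow by a numerical range is classical \cite{lumer}. The distinction between aggregate and individual error is familiar from string stability in control (see e.g.\ \cite{monteil}), and the step from an error bound to exact convergence is a small-gain argument. Our extremal game is a branching, weighted version of the match-mismatch chain of \cite{lps}. We know of no earlier determination of the exponents studied here.

\section{Preliminaries}

A game has agents $k=1,\dots,N$, where $N\ge2$. Agent $k$ has $n_k$ actions and plays a mixed strategy $\x_k$ in the simplex $\Delta_k\subset\R^{n_k}$. We write $\Delta=\prod_k\Delta_k$. Payoffs are multilinear, so that $u_k(\x)=\langle\x_k,r_k(\x)\rangle$ for a reward vector $r_k(\x)$ which depends only on the strategies $\x_{-k}$ of the other agents. A superscript indicates the game when needed.

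\paragraph{Network Zero-Sum Games}
In a \emph{network game}, $r_k(\x)=\sum_{l\ne k}A^{kl}\x_l$, where $A^{kl}=0$ unless $\{k,l\}$ is an edge of an underlying graph. The game is an NZSG if $\sum_ku_k(\x)=0$ for all $\x\in\Delta$.

\paragraph{Maximum Pairwise Difference}
Following \cite{candogan,hbp}, the distance between two games with the same agents and actions is
\begin{equation}\tag{MPD}
d(Z,G)=\max_k\ \max_{\x\in\Delta}\ \max_{\y_k,\y_k'\in\Delta_k}\big|\langle\y_k-\y_k',\,r^G_k(\x)-r^Z_k(\x)\rangle\big|.
\end{equation}
We say that a game has \emph{scale at most $\lambda$} if its distance from the game with zero payoffs is at most $2\lambda$. This holds whenever its payoffs lie in $[-\lambda,\lambda]$.

\paragraph{Q-Learning Dynamics}
Given exploration rates $T_1,\dots,T_N>0$, the Q-Learning dynamics \cite{tuyls,lps} are
\begin{equation}\tag{QLD}\label{eq:QLD}
\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(\x)-\langle\x_k,r_k(\x)\rangle-T_k\big(\ln x_{ki}-\langle\x_k,\ln\x_k\rangle\big).
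\end{equation}
All trajectories are understood to start in the interior of $\Delta$. They stay bounded away from its boundary, because the derivative of $\ln(x_{ki}/x_{kj})$ is a bounded term minus $T_k\ln(x_{ki}/x_{kj})$.

A \emph{QRE} \cite{mckelvey} is an interior point $\q$ at which, for each $k$, the entries of $r_k(\q)-T_k\ln\q_k$ are all equal. The QRE are the interior rest points of \eqref{eq:QLD}, and one exists by Brouwer's theorem. In an NZSG the QRE is unique and attracts every trajectory \cite[Theorem 4.1]{lps}.

We write $D_{KL}(\q_k\|\x_k)=\sum_iq_{ki}\ln(q_{ki}/x_{ki})$. By Pinsker's inequality this is at least $\frac12\|\x_k-\q_k\|_1^2$.

\paragraph{The Critical Exponent}
Two functions appear in our bounds.

\begin{definition}
For $m\ge1$ and $\theta\ge0$, let
\[
\kappa(m)=\max_{0\le s\le1}\frac{s-s^{2m-1}}{1+s^{2m}},\qquad
h(\theta)=\max_{0\le\xi\le2}\frac{\theta\xi-\xi^2}{2}=
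\begin{cases}\theta^2/8,&\theta\le4,\\ \theta-2,&\theta\ge4.\end{cases}
\]
\end{definition}

Note that $h(\theta)\le\theta^2/8$, and that $h(\theta)<\theta$ for $\theta>0$.

\begin{proposition}\label{prop:kappa}
The function $\kappa$ is a continuous increasing bijection from $[1,\infty)$ to $[0,1)$. On $(1,\infty)$, the ratio $\kappa(m)/(1-1/m)$ is nondecreasing and at most $1$.
\end{proposition}

\begin{proof}
Continuity follows from the compactness of $[0,1]$. Substituting $s=e^{-z/m}$ gives
\[
\kappa(m)=\sup_{z\ge0}\frac{\sinh((1-1/m)z)}{\cosh z}.
\]
By convexity, $\sinh(\beta z)/\beta$ is nondecreasing in $\beta\in(0,1]$. Hence the ratio is positive, nondecreasing and at most $\sup_z\tanh z=1$. It follows that $\kappa$ is strictly increasing and less than $1$. Finally, $\kappa(1)=0$ and $\lim_{m\to\infty}\kappa(m)\ge\tanh z$ for every $z$.
\end{proof}

Throughout the paper we put
\[
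T=\min_kT_k,\qquad \tau=T/\lambda,\qquad \gamma_m=T-\lambda\kappa(m).
\]
The \emph{critical exponent} is $m_*=\kappa^{-1}(\tau)$ if $\tau<1$, and $m_*=\infty$ otherwise. Thus $\gamma_m>0$ exactly when $m<m_*$. For $\tau<1$, Proposition \ref{prop:kappa} gives $1/m_*\le1-\tau$. The example in the introduction comes from $\kappa(2)=\max_{v\ge0}v/(1+2v^2)=1/\sqrt8$. The letters $c$ and $C$ denote positive constants which depend only on $\tau$ and may change between statements.

\section{Near Network Zero-Sum Games}

In this section $Z$ is an NZSG of scale at most $\lambda>0$, with QRE $\p$. We let $G$ be any game with $d(Z,G)\le\delta$, and $\x(t)$ be a trajectory of \eqref{eq:QLD} in $G$. Every game has a finite scale, so this is the full setting of \eqref{eq:old}. We first treat moments below the critical exponent, then the critical exponent itself, and lastly exact convergence.

\subsection{Approximate Convergence of Every Agent}

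\begin{theorem}\label{thm:moments}
Let $D_k(t)=D_{KL}(\p_k\|\x_k(t))$ and $1\le m<m_*$. Then, for all $t\ge0$,
\[
\frac1N\sum_kD_k(t)^m\le h\Big(\frac{\delta}{T-\lambda\kappa(m)}\Big)^m+\frac{e^{-\gamma_mt}}{N}\sum_kD_k(0)^m.
\]
In particular, $\limsup_{t\to\infty}\max_kD_k(t)\le N^{1/m}h(\delta/\gamma_m)$. If $T>\lambda$, then
\[
\limsup_{t\to\infty}\max_kD_k(t)\le h\Big(\frac{\delta}{T-\lambda}\Big).
\]
\end{theorem}

For $m=1$ the scale plays no role, and the theorem bounds the left side of \eqref{eq:old} by $Nh(\delta/T)<N\delta/T$. For larger $m$, an amount $\lambda\kappa(m)$ of exploration is spent on preventing the divergence from concentrating, and the rest absorbs the perturbation. By Markov's inequality, the fraction of agents with $D_k>\epsilon$ is asymptotically at most $(h(\delta/\gamma_m)/\epsilon)^m$.

The proof starts with a bound on the interactions of a single agent.

\begin{proposition}\label{prop:network}
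Consider a network game of scale at most $\lambda$. For each $l$, let $\vv_l\in\R^{n_l}$ have entries summing to zero and $\|\vv_l\|_1\le1$. Put $g_{kl}=\vv_k^\top A^{kl}\vv_l$. Then $\sum_{l\ne k}|g_{kl}|\le\lambda$ for every $k$. If the game is an NZSG, then also $g_{kl}=-g_{lk}$.
\end{proposition}

\begin{proof}
Fix $k$. After changing the signs of some $\vv_l$ with $l\ne k$, we may assume that all $g_{kl}\ge0$. We can write $\vv_l=\frac12(\y_l-\y_l')$ with $\y_l,\y_l'\in\Delta_l$: take twice the positive and negative parts of $\vv_l$, and add mass $1-\|\vv_l\|_1$ to the first entry of each. Then
\[
\sum_{l\ne k}g_{kl}=\tfrac14\langle\y_k-\y_k',r_k(\y)\rangle-\tfrac14\langle\y_k-\y_k',r_k(\y')\rangle\le\lambda.
\]
For the second claim, differentiate the identity $\sum_ju_j=0$ at an interior point, once along $\vv_k$ and once along $\vv_l$.
\end{proof}

So that the same estimates will also give exact convergence, we measure divergence from a reference point $\q$. Put
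\[
D_k=D_{KL}(\q_k\|\x_k),\quad \Dm=\max_kD_k,\quad J_k=D_k+D_{KL}(\x_k\|\q_k),\quad \xi_k=\|\x_k-\q_k\|_1.
\]
We consider two cases, each with its own error level $\varepsilon$.
\begin{itemize}
\item[(A)] $\q=\p$ and $\varepsilon=\delta/2$.
\item[(B)] $G$ is a network game, $\q$ is a QRE of $G$, and $\varepsilon=\varepsilon(t)=\delta\sqrt{\Dm(t)/2}$.
\end{itemize}

\begin{lemma}\label{lem:weights}
In either case, fix a time $t$. Suppose that the numbers $w_k,\mu_k\ge0$ satisfy
\begin{equation}\label{eq:edge}
|w_k-w_l|\sqrt{D_kD_l}\le\mu_kw_kD_k+\mu_lw_lD_l
\end{equation}
on every edge $\{k,l\}$ of $Z$. Then, at time $t$,
\[
\sum_kw_k\dot D_k\le\sum_kw_k\big[\varepsilon\xi_k-(T-\lambda\mu_k)J_k\big].
\]
\end{lemma}

\begin{proof}
Write $\x_k-\q_k=\xi_k\vv_k$, with $\vv_k=0$ if $\xi_k=0$, and define $g_{kl}$ from the matrices of $Z$ as in Proposition \ref{prop:network}. As in \cite{lps,hbp}, \eqref{eq:QLD} gives $\dot D_k=\langle\x_k-\q_k,\,r_k^G(\x)-T_k\ln\x_k\rangle$. We subtract the QRE condition at $\q$ and use $J_k=\langle\x_k-\q_k,\ln\x_k-\ln\q_k\rangle$. With $E_k=r^G_k-r^Z_k$, this yields
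\begin{equation}\label{eq:Ddot}
\dot D_k=\sum_{l\ne k}g_{kl}\xi_k\xi_l-T_kJ_k+F_k,\qquad
F_k=\begin{cases}\xi_k\langle\vv_k,E_k(\x)\rangle&\text{in (A)},\\ \xi_k\langle\vv_k,E_k(\x)-E_k(\q)\rangle&\text{in (B)}.\end{cases}
\end{equation}
In case (A), $\vv_k$ is half the difference of two strategies, so $F_k\le\delta\xi_k/2$. In case (B), the $E_k$ are the rewards of a network game of scale at most $\delta/2$. Proposition \ref{prop:network} then gives $F_k\le\frac\delta2\xi_k\max_l\xi_l$, and Pinsker's inequality gives $\max_l\xi_l\le\sqrt{2\Dm}$. Thus $F_k\le\varepsilon\xi_k$ in both cases.

Applying Pinsker's inequality to both terms of $J_k$, we can write $\xi_k=\theta_k\sqrt{2D_k}$ with $\theta_k\in[0,1]$, and
\begin{equation}\label{eq:J}
J_k\ge D_k+\tfrac12\xi_k^2=(1+\theta_k^2)D_k\ge2\theta_kD_k.
\end{equation}
Multiplying \eqref{eq:edge} by $2\theta_k\theta_l$ therefore gives $|w_k-w_l|\xi_k\xi_l\le\mu_kw_kJ_k+\mu_lw_lJ_l$. By both parts of Proposition \ref{prop:network},
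\begin{align*}
\sum_kw_k\sum_{l\ne k}g_{kl}\xi_k\xi_l&=\sum_{k<l}g_{kl}(w_k-w_l)\xi_k\xi_l\\
&\le\sum_{k<l}|g_{kl}|(\mu_kw_kJ_k+\mu_lw_lJ_l)\le\lambda\sum_k\mu_kw_kJ_k.
\end{align*}
The lemma follows from \eqref{eq:Ddot} and $T_k\ge T$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $V_m=\sum_kD_k^m$, where $1\le m<m_*$. In either case,
\begin{align}
\tfrac1m\dot V_m&\le\sqrt2\,\varepsilon\sum_kD_k^{m-1/2}-\gamma_mV_m,\label{eq:V1}\\
\dot V_m&\le\gamma_m\big(N\,h(2\varepsilon/\gamma_m)^m-V_m\big).\label{eq:V2}
\end{align}
\end{lemma}

\begin{proof}
Take $w_k=D_k^{m-1}$, with $w_k=1$ if $m=1$, and $\mu_k=\kappa(m)$. Order an edge so that $D_l=s^2D_k$ with $s\in[0,1]$. Then
\begin{equation}\label{eq:twopoint}
|w_k-w_l|\sqrt{D_kD_l}=(s-s^{2m-1})D_k^m\le\kappa(m)(D_k^m+D_l^m),
\end{equation}
which is \eqref{eq:edge}. Lemma \ref{lem:weights} and \eqref{eq:J} give
\[
\tfrac1m\dot V_m\le\sum_kD_k^{m-1}\big[\varepsilon\xi_k-\tfrac12\gamma_m\xi_k^2-\gamma_mD_k\big].
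\]
Since $\xi_k\le\sqrt{2D_k}$, this proves \eqref{eq:V1}. Since $\xi_k\le2$, the bracket is also at most $\gamma_m(\bar h-D_k)$, where $\bar h=h(2\varepsilon/\gamma_m)$. By convexity $mD_k^{m-1}(\bar h-D_k)\le\bar h^m-D_k^m$, and \eqref{eq:V2} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
Integrate \eqref{eq:V2} in case (A), and use $\Dm^m\le V_m$. If $T>\lambda$, every $m$ is admissible, and we let $m\to\infty$ in the bound $N^{1/m}h(\delta/\gamma_m)$.
\end{proof}

When the graph of $Z$ is known, Lemma \ref{lem:weights} can also be used with exponential weights, in the manner of Combes and Thomas \cite{combes}. A related decay of sensitivity in optimisation is proved in \cite{shin}.

\begin{corollary}\label{cor:local}
Let $\beta>0$ satisfy $\gamma:=T-\lambda\sinh(\beta/2)>0$. For every agent $j$,
\[
\limsup_{t\to\infty}D_{KL}(\p_j\|\x_j(t))\le h(\delta/\gamma)\sum_ke^{-\beta\,\mathrm{dist}(j,k)},
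\]
where $\mathrm{dist}$ is the distance in the graph of $Z$.
\end{corollary}

\begin{proof}
Let $w_k=e^{-\beta\,\mathrm{dist}(j,k)}$. On an edge, $|w_k-w_l|\le2\sinh(\beta/2)\sqrt{w_kw_l}$, so \eqref{eq:edge} holds with $\mu_k=\sinh(\beta/2)$. In case (A), Lemma \ref{lem:weights} and \eqref{eq:J} give $\frac{d}{dt}\sum_kw_kD_k\le\gamma\sum_kw_k(h(\delta/\gamma)-D_k)$. Integrate and use $w_j=1$.
\end{proof}

\begin{remark}
On subgraphs of a lattice of fixed dimension, the sum in Corollary \ref{cor:local} is bounded independently of $N$, for every $T>0$. Section \ref{sec:lower} shows that bounded degree alone does not give such a guarantee.
\end{remark}

\subsection{Reaching the Critical Exponent}

The constant in Theorem \ref{thm:moments} blows up as $m$ approaches $m_*$. The worst agent can nevertheless be controlled at $m_*$ itself.

\begin{theorem}\label{thm:critical}
Let $T<\lambda$ and $D_k(t)=D_{KL}(\p_k\|\x_k(t))$. Then
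\begin{align}
\limsup_{t\to\infty}\frac1t\int_0^t\max_kD_k(t')\,dt'&\le C(\delta/\lambda)^2N^{1/m_*},\label{eq:avg}\\
\limsup_{t\to\infty}\ \max_kD_k(t)&\le C(\delta/\lambda)^2\big(N\ln(eN)\big)^{1/m_*}.\label{eq:last}
\end{align}
\end{theorem}

At $m=m_*$, the proof of Lemma \ref{lem:moments} spends all of the exploration on the zero-sum terms. We make two corrections to $V_m$. Lowering the weight of the currently worst agent frees some of that agent's exploration, and adding a lower moment absorbs the perturbation. For $T<\lambda$, put
\begin{gather*}
m=m_*,\qquad a=\max\{1,m-\tfrac12\}<m,\qquad \eta=\tau/2,\qquad R=(V_a/N)^{1/a},\qquad H=\frac{\varepsilon^2}{2\gamma_a^2},\\
W=\frac1m\Big(\sum_kD_k^m-\eta\Dm^m\Big)+2NR^m.
\end{gather*}
The ratio $\gamma_a/\lambda$ is positive and depends only on $\tau$. Moreover,
\begin{equation}\label{eq:Wsize}
\tfrac1{2m}\Dm^m\le W\le3N\Dm^m.
\end{equation}

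\begin{lemma}\label{lem:critical}
There is $\sigma>0$, depending only on $\tau$, such that in either case (A) or (B), for almost every $t$,
\[
\dot W\le-\sigma\lambda\Dm^m+4\gamma_aNH^m.
\]
\end{lemma}

\begin{proof}
We first claim that
\[
f(s):=\big|(1-\eta)s-s^{2m-1}\big|-\tau s^{2m}<(1-\eta)\tau\qquad\text{for all }s\in[0,1].
\]
If the expression inside the modulus is positive, then $s>0$, and $\kappa(m)=\tau$ gives
\[
f(s)<(1-\eta)(s-s^{2m-1}-\tau s^{2m})\le(1-\eta)\tau.
\]
Otherwise $f(s)\le s^{2m-1}-(1-\eta)s\le\eta=\tau/2<(1-\eta)\tau$. This proves the claim. By compactness, and since $f(0)=0$, we have $\max f=(1-\eta)\tau'$ for some $\tau'\in[0,\tau)$. Set $\sigma=(1-\eta)(\tau-\tau')$.

The functions $\Dm$ and $W$ are locally Lipschitz in $t$. Fix a time $t>0$ at which $\Dm$ is differentiable, and an agent $j$ with $D_j=\Dm$ at that time. The function $\Dm-D_j$ has a minimum there, so the derivatives of $\Dm$ and $D_j$ agree. Choose
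\[
w_j=(1-\eta)D_j^{m-1},\quad\mu_j=\tau',\qquad\text{and}\qquad w_k=D_k^{m-1},\quad\mu_k=\tau\quad(k\ne j).
\]
On edges which avoid $j$, condition \eqref{eq:edge} is \eqref{eq:twopoint}, which is valid for every $m\ge1$. On an edge $\{j,l\}$, write $D_l=s^2D_j$ with $s\in[0,1]$. Then \eqref{eq:edge} is the inequality $f(s)\le(1-\eta)\tau'$ multiplied by $D_j^m$. Since $J_j\ge\Dm$, Lemma \ref{lem:weights} gives
\begin{equation}\label{eq:top}
\frac1m\frac{d}{dt}\Big(\sum_kD_k^m-\eta\Dm^m\Big)\le\sqrt2\,\varepsilon\sum_kD_k^{m-1/2}-\sigma\lambda\Dm^m.
\end{equation}
We have $\sqrt2\,\varepsilon=2\gamma_a\sqrt H$ and $m-\frac12\le a$. By the power mean inequality, the first term on the right is at most
\[
2\gamma_aN\sqrt H\,R^{m-1/2}\le2\gamma_aN(H^m+R^m).
\]

Next, \eqref{eq:V2} with exponent $a$ gives $\frac{d}{dt}R^a\le\gamma_a(H^a-R^a)$. The map $\phi(z)=z^{m/a}$ is increasing and convex, so
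\begin{equation}\label{eq:R}
\frac{d}{dt}R^m\le\gamma_a\phi'(R^a)(H^a-R^a)\le\gamma_a(H^m-R^m).
\end{equation}
When we add $2N$ times \eqref{eq:R} to \eqref{eq:top}, the terms in $R^m$ cancel and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}]
In case (A), $H=\delta^2/(8\gamma_a^2)$ is constant. Integrating Lemma \ref{lem:critical} and using $W\ge0$ gives
\[
\limsup_{t\to\infty}\frac1t\int_0^t\Dm^m\,dt'\le\frac{4\gamma_a}{\sigma\lambda}NH^m.
\]
Jensen's inequality now yields \eqref{eq:avg}.

For \eqref{eq:last}, let $\ell=\ln(eN)$ and define $m'\in(1,m)$ by $1-1/m'=(1-1/\ell)(1-1/m)$. By Proposition \ref{prop:kappa}, $\kappa(m')\le(1-1/\ell)\tau$, so $\gamma_{m'}\ge T/\ell$. Since $m'-\frac12\le a$, inequality \eqref{eq:V1} and the power mean inequality give
\[
\tfrac1{m'}\dot V_{m'}\le2\gamma_aN\sqrt H\,R^{m'-1/2}-(T/\ell)V_{m'}.
\]
By \eqref{eq:R}, $\limsup R\le H$. As $\gamma_a\le T$, it follows that $\limsup V_{m'}\le2\ell NH^{m'}$. Finally, $1/m'\le1/m+1/\ell$ and $2\ell N\le e^{2\ell}$, so
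\[
\limsup_{t\to\infty}\Dm\le(2\ell N)^{1/m'}H\le e^2(2\ell N)^{1/m}H.\qedhere
\]
\end{proof}

\begin{remark}
Theorems \ref{thm:moments} and \ref{thm:critical} use $G$ only through the bound $F_k\le\delta\xi_k/2$ at each time. They therefore also hold when $G$ varies piecewise continuously in time within distance $\delta$ of $Z$. This covers the bounded payoff noise considered in the experiments of \cite{hbp}.
\end{remark}

\subsection{Exact Convergence}

\begin{theorem}\label{thm:exact}
Let $G$ be a network game, on any graph, with $d(Z,G)\le\delta$. Suppose that either
\begin{itemize}
\item[(i)] $\delta<2\,(T-\lambda\kappa(m))\,N^{-1/(2m)}$ for some $m\ge1$, or
\item[(ii)] $T<\lambda$ and $\delta\le c\lambda N^{-1/(2m_*)}$, for a suitable $c=c(\tau)>0$.
\end{itemize}
Then $G$ has a unique QRE, and every trajectory of \eqref{eq:QLD} in $G$ converges to it exponentially fast. In particular, this holds for every $N$ if $\delta<2(T-\lambda)$.
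\end{theorem}

Seen from a QRE of $G$, the perturbation is no larger than $\delta$ times the displacement of the worst agent. The network amplifies displacements by a factor of order at most $N^{1/(2m_*)}/\lambda$. The theorem says that learning converges when the product of these two gains is small.

\begin{proof}
Let $\q$ be a QRE of $G$, and work in case (B). Under (i) we have $\gamma_m>0$ and $h(2\varepsilon/\gamma_m)\le(\delta/(2\gamma_m))^2\Dm$. Hence \eqref{eq:V2} gives
\[
\dot V_m\le-\gamma_m\Big(1-N\Big(\frac{\delta}{2\gamma_m}\Big)^{2m}\Big)V_m,
\]
and the factor in brackets is positive.

Under (ii), take $m=m_*$, so that $H=(\delta/(2\gamma_a))^2\Dm$. Choose $c$ so small that (ii) implies $4\gamma_aN(\delta/(2\gamma_a))^{2m}\le\sigma\lambda/2$. This choice depends only on $\tau$. Lemma \ref{lem:critical} and \eqref{eq:Wsize} give, for almost every $t$,
\[
\dot W\le-\frac{\sigma\lambda}{2}\Dm^m\le-\frac{\sigma\lambda}{6N}W.
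\]

In both cases $\Dm$ decays exponentially, and so does $\|\x(t)-\q\|_1$ by Pinsker's inequality. Any QRE of $G$ is a constant trajectory, and must therefore equal $\q$. The last assertion follows from (i) with $m$ large.
\end{proof}

\section{Extremal Examples of Near NZSG}\label{sec:lower}

We now show that a single family of zero-sum games attains all of the exponents above.

\begin{theorem}\label{thm:lower}
Let $0<T<\lambda$, and let all exploration rates equal $T$. For every $N\ge C$ there is an NZSG $Z$ with $N$ agents, two actions per agent, payoffs in $[-\lambda,\lambda]$ and maximum degree at most $C$, which has the following properties. Write $\p$ for its QRE.
\begin{itemize}
\item[(i)] Let $\delta>0$ and $\rho=\min\{1,(\delta/\lambda)^2N^{1/m_*}\}$. There is a network game $G$ with $d(Z,G)\le\delta$ in which every trajectory converges to a point $\bar\x$ with
\[
\max_kD_{KL}(\p_k\|\bar\x_k)\ge c\rho,\qquad \sum_kD_{KL}(\p_k\|\bar\x_k)^{m_*}\ge c\rho^{m_*}\ln N.
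\]
\item[(ii)] Let $\delta\ge C\lambda N^{-1/(2m_*)}$. There is a network game $G$ with $d(Z,G)=\delta$ in which, for Lebesgue almost every initial condition, the trajectory does not converge.
\end{itemize}
\end{theorem}

In the range $\delta\le\lambda N^{-1/(2m_*)}$, part (i) matches \eqref{eq:avg} up to a constant and \eqref{eq:last} up to the logarithm. In the same range, it shows that every power mean of order $m\ge m_*$ is at least $c(\delta/\lambda)^2(\ln N)^{1/m_*}$. The condition $m<m_*$ in Theorem \ref{thm:moments} is therefore necessary for a bound of order $\delta^2$ which is uniform in $N$. Part (ii) matches Theorem \ref{thm:exact}(ii) up to a constant.

\paragraph{A Layered Network}
Put $m=m_*$, and let $s\in(0,1)$ attain the maximum which defines $\kappa(m)=\tau$. Set $b=s^{-2m}>1$ and $\alpha=\tau(1+1/b)$. The equation $\tau(1+s^{2m})=s-s^{2m-1}$ becomes
\begin{equation}\label{eq:char}
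s^2=\alpha s+1/b.
\end{equation}
In particular, $0<\alpha<s<1$. Let $N_j=\lceil b^j\rceil$, and let $n$ be the largest integer with $N_0+\dots+N_n\le N$. Then $N\le2b^{n+2}/(b-1)$, so for $N\ge C$,
\begin{equation}\label{eq:depth}
n\ge c\ln N,\qquad s^{n+1}\le CN^{-1/(2m)}.
\end{equation}

Form layers $L_0,\dots,L_n$ with $|L_j|=N_j$. The first layer consists of one agent $o$, the \emph{root}. Any remaining agents are isolated and have zero payoff. For each $j$, divide $[0,1]$ into equal intervals $I_k$ indexed by $k\in L_j$. Put $\omega_j=\lambda b^{j+1}/(b+1)$ and
\[
B_{kl}=-B_{lk}=\omega_j\,|I_k\cap I_l|\qquad(k\in L_j,\ l\in L_{j+1},\ 0\le j<n),
\]
with all other entries of $B$ equal to zero. Each agent has actions $\pm1$, and $z_k\in[-1,1]$ denotes their mean action. The game $Z$ has payoffs $u_k=z_k\sum_lB_{kl}z_l$. Thus agents try to match the next layer and to mismatch the previous one.

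Since $B$ is antisymmetric, $Z$ is an NZSG. An agent in $L_j$ has total weight $\omega_j/N_j$ towards $L_{j+1}$ and $-\omega_{j-1}/N_j$ towards $L_{j-1}$, when these layers exist. As $\omega_j+\omega_{j-1}=\lambda b^j\le\lambda N_j$, the payoffs lie in $[-\lambda,\lambda]$. As $N_j\le N_{j+1}\le2bN_j$, the degrees are at most $2b+4$. The QRE $\p$ is uniform, and
\begin{equation}\label{eq:KLz}
D_{KL}(\p_k\|\x_k)=-\tfrac12\ln(1-z_k^2)\ge\tfrac12z_k^2.
\end{equation}

\paragraph{Amplification of a Constant Bias}
For $\varphi\in\R$, let $G_\varphi$ be obtained by adding $\varphi z_k$ to the payoff of each $k\in L_n$. This term can be placed on an edge at $k$, so $G_\varphi$ is a network game, and $d(Z,G_\varphi)=2|\varphi|$. In the coordinates $y_k=\artanh z_k$, \eqref{eq:QLD} reads
\begin{equation}\label{eq:logit}
\dot y_k=\sum_lB_{kl}\tanh y_l-Ty_k+\varphi\,\mathbf 1_{\{k\in L_n\}}.
\end{equation}
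Subtracting each bonus $\varphi z_k$ from the payoff of one neighbour of $k$ gives an NZSG with the same dynamics. Hence $G_\varphi$ has a unique QRE, which attracts every trajectory.

Call a profile \emph{layered} if $z_k$ takes a common value $\zeta_j$ on each $L_j$ and vanishes on the isolated agents. The layered profiles form a closed invariant set, so the QRE of $G_\varphi$ is layered. By \eqref{eq:logit}, a layered profile is this QRE if and only if
\begin{equation}\label{eq:rec}
\zeta_{j+1}=\alpha\frac{N_j}{b^j}\artanh\zeta_j+\frac{\zeta_{j-1}}{b}\qquad(0\le j\le n),
\end{equation}
where $\zeta_{-1}=0$ and $\zeta_{n+1}=\varphi N_n/\omega_n$. We solve this recursion forwards from $\zeta_0$, and read off $\varphi$ at the end.

\begin{lemma}\label{lem:rec}
Let $K=\prod_{j\ge0}(1+b^{-j})(1+s^{2j})<\infty$. If $0<\zeta_0\le1/(2K)$, then \eqref{eq:rec} defines $\zeta_1,\dots,\zeta_{n+1}$, and
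\[
\alpha s^j\zeta_0\le\zeta_j\le Ks^j\zeta_0\qquad(0\le j\le n+1).
\]
If $\artanh$ is replaced by the identity, the same bounds hold for every $\zeta_0>0$.
\end{lemma}

\begin{proof}
Let $K_j$ be the part of the product $K$ with indices less than $j$. We show by induction that $0<\zeta_j\le K_js^j\zeta_0$. If this holds up to $j$, then $\zeta_j\le s^j/2$, so
\[
\artanh\zeta_j\le\frac{\zeta_j}{1-\zeta_j^2}\le(1+s^{2j})\zeta_j.
\]
Also $N_j/b^j\le1+b^{-j}$. Using \eqref{eq:char}, we obtain
\[
0<\zeta_{j+1}\le K_{j+1}\zeta_0\big(\alpha s^j+s^{j-1}/b\big)=K_{j+1}s^{j+1}\zeta_0.
\]
The lower bound holds for $j=0,1$, because $\alpha,s<1$ and $\zeta_1\ge\alpha\zeta_0$. It extends to all $j$ by $\zeta_{j+1}\ge\alpha\zeta_j+\zeta_{j-1}/b$ and \eqref{eq:char}. The same argument applies to the linear recursion, where the size of $\zeta_0$ is irrelevant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
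Solve \eqref{eq:rec} from
\[
\zeta_0=\frac1{2K}\min\Big\{1,\frac{\delta}{\lambda s^{n+1}}\Big\},
\]
and put $\varphi=\omega_n\zeta_{n+1}/N_n$. By Lemma \ref{lem:rec}, $0<\varphi\le\lambda Ks^{n+1}\zeta_0\le\delta/2$. Thus $G=G_\varphi$ is within distance $\delta$ of $Z$, and all of its trajectories converge to the layered profile $(\zeta_j)$. By \eqref{eq:depth}, $\zeta_0^2\ge c\rho$, so \eqref{eq:KLz} at the root gives the first bound. For the second, layer $j$ contributes at least
\[
b^j\big(\alpha^2s^{2j}\zeta_0^2/2\big)^m=\big(\alpha^2\zeta_0^2/2\big)^m
\]
to the sum, and there are at least $c\ln N$ layers.
\end{proof}

\paragraph{Loss of Convergence under Feedback}
Now let the last layer respond to the root. Define the network game $G$ by adding $-\frac\delta2z_kz_o$ to the payoff in $Z$ of each $k\in L_n$. Then $d(Z,G)=\delta$, and the dynamics are \eqref{eq:logit} with $\varphi=-\frac\delta2\tanh y_o$.

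\begin{lemma}\label{lem:unstable}
The only QRE of $G$ is $\p$. If $n+1\ge4(1+\tau^{-2})$ and $\delta\ge12\lambda Ks^{n+1}$, then the linearisation of the dynamics at $\p$ has an eigenvalue with positive real part.
\end{lemma}

\begin{proof}
A QRE of $G$ is also the QRE of $G_\varphi$ for $\varphi=-\delta z_o/2$. It is therefore layered and satisfies \eqref{eq:rec}. If $\zeta_0\ne0$, the recursion gives $\zeta_{n+1}$ the sign of $\zeta_0$, whereas $\varphi$ has the opposite sign. Hence $\zeta_0=0$, and all $\zeta_j$ vanish.

The layered profiles form an invariant subspace for the linearisation at $\p$. On this subspace it has matrix $\bar B-TI-\frac\delta2\e_n\e_0^\top$, with indices $0,\dots,n$. The nonzero entries of $\bar B$ are $\bar B_{j,j+1}=\omega_j/N_j$ and $\bar B_{j,j-1}=-\omega_{j-1}/N_j$. Let $P(X)=\det(XI-\bar B)$. Deleting row $n$ and column $0$ of $XI-\bar B$ leaves a triangular matrix, so the corresponding cofactor is $\Pi=\prod_{j<n}\omega_j/N_j$. The characteristic polynomial of the restricted linearisation is therefore
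\[
Q(X)=P(X+T)+\tfrac\delta2\Pi=\sum_iQ_iX^i.
\]
We will show that $Q_0Q_3>Q_1Q_2$, which violates a Routh--Hurwitz condition.

The matrix $\mathrm{diag}(N_j)\bar B$ is antisymmetric, and the absolute row sums of $\bar B$ are at most $\lambda$. So the eigenvalues of $\bar B$ have the form $\mathrm i\nu_0,\dots,\mathrm i\nu_n$ with $\nu_j\in[-\lambda,\lambda]$. Hence $P$ is a product of factors $X$ and $X^2+\nu^2$, and its coefficients $P_i$ are nonnegative.

Let $\zeta$ solve the linear version of \eqref{eq:rec} with $\zeta_0=1$. Then $(TI-\bar B)(\zeta_0,\dots,\zeta_n)^\top=(\omega_n\zeta_{n+1}/N_n)\,\e_n$. Cramer's rule and Lemma \ref{lem:rec} give
\[
P(T)/\Pi=\omega_n\zeta_{n+1}/N_n\le\lambda Ks^{n+1}\le\delta/12.
\]
Consequently $Q_0\ge7P(T)>0$.

Next, let $Y$ be a random variable which takes the value $i$ with probability $P_iT^i/P(T)$. Then
\[
\E Y=\frac{TP'(T)}{P(T)}=\sum_{j=0}^n\frac{T^2}{T^2+\nu_j^2}\ge\frac{n+1}{1+\tau^{-2}}\ge4.
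\]
Both $i(i-1)$ and $i-2$ are nondecreasing on the nonnegative integers. Chebyshev's association inequality thus gives $\E[Y(Y-1)(Y-2)]\ge\E[Y(Y-1)]\,(\E Y-2)>0$. Therefore $Q_3>0$ and
\[
\frac{Q_1Q_2}{Q_3}=\frac{3P'(T)P''(T)}{P'''(T)}=3P(T)\,\frac{\E Y\;\E[Y(Y-1)]}{\E[Y(Y-1)(Y-2)]}\le3P(T)\frac{\E Y}{\E Y-2}\le6P(T)<Q_0.
\]

Suppose that $Q$ had no root with positive real part. Then $Q/Q_0=\prod_i(1+\beta_iX+\beta_i'X^2)$ with all $\beta_i,\beta_i'\ge0$, and so
\[
\frac{Q_3}{Q_0}=\sum_{i<j<k}\beta_i\beta_j\beta_k+\sum_{i\ne j}\beta_i\beta_j'\le\Big(\sum_i\beta_i\Big)\Big(\sum_{i<j}\beta_i\beta_j+\sum_i\beta_i'\Big)=\frac{Q_1Q_2}{Q_0^2}.
\]
This contradicts $Q_0Q_3>Q_1Q_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
By \eqref{eq:depth}, the hypotheses of Lemma \ref{lem:unstable} hold once $C$ is large enough. Trajectories stay away from the boundary, so a convergent trajectory must converge to a QRE, that is, to $\p$.

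In the coordinates $y$ the vector field is smooth and globally Lipschitz. Its time-one map $\Phi$ is thus a diffeomorphism of $\R^N$, and by Lemma \ref{lem:unstable} the derivative of $\Phi$ at $0$ has an eigenvalue of modulus greater than one. The centre-stable manifold theorem \cite[Theorem III.7]{shub} then provides a neighbourhood of $0$ and a $C^1$ disc $\mathcal D$ of dimension less than $N$, such that every point whose forward orbit stays in the neighbourhood belongs to $\mathcal D$. All initial conditions which converge to $\p$ therefore lie in the null set $\bigcup_{i\ge0}\Phi^{-i}(\mathcal D)$.
\end{proof}

\section{Conclusion}

Competition on a network can concentrate the effect of small payoff errors on a few agents, and exploration limits this concentration by an amount that can be computed exactly. The solution $m_*$ of $\kappa(m_*)=T/\lambda$ determines which moments of the divergence remain of order $\delta^2$ in large systems, how far the worst agent can be displaced, and how far a network game can move from an NZSG before Q-Learning may cease to converge.

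Three questions remain. Our last-iterate bound \eqref{eq:last} exceeds the lower bound by a factor $(\ln N)^{1/m_*}$, and we do not know whether this factor is needed. The constants in Theorems \ref{thm:critical}--\ref{thm:lower} have not been optimised in $T/\lambda$. Finally, our analysis is in continuous time, and it would be useful to know whether the same exponent governs Q-Learning with discrete steps and sampled payoffs.

\end{document}
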